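# The Rényi Gaussian Process: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorems of Yue and Kontar for the Rényi Gaussian process ($\mathcal{GP}$). It rests on two observations. First, the regularization term of the Rényi lower bound controls the entire divergence from the posterior, and one trace inequality shows this for both fixed and random outputs. Second, summing the squared minors of the Mercer feature matrix by rows and then by columns bounds the Nyström error directly in terms of the kernel operator. The proof needs no upper bound on the marginal likelihood, no eigenvalue of the kernel matrix and no quoted sampling theorem. The resulting bounds are sharper than the original ones.

## 1 Introduction

A $\mathcal{GP}$ regression model is usually fitted by maximizing either its marginal likelihood or the variational lower bound of Titsias (2009). Yue and Kontar (2019) connect the two through the Rényi $\alpha$-divergence. Their objective is
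$$
\mathcal L_\alpha=\log\mathcal N\big(y;\ \sigma^2I+(1-\alpha)K+\alpha Q\big)-\frac{\alpha}{2(1-\alpha)}\log\Big|I+\frac{1-\alpha}{\sigma^2}(K-Q)\Big|,
$$
where $K$ is the kernel matrix of $N$ inputs and $Q$ is its Nyström approximation from $M$ inducing points.

Their main result (Theorems 1 and 2 of their paper) is a convergence rate for the gap $D_\alpha[q\|p]=\log p(y)-\mathcal L_\alpha$. The inducing points are drawn from an approximate determinantal point process (DPP). In the notation of Sec. 2, put
$$
T=(M+1)N\sum_{m>M}\lambda_m+2Nv_0\epsilon,\qquad
\Phi=\frac{\alpha N}{2(1-\alpha)}\log\Big[1+\frac{1-\alpha}{\sigma^2}\frac TN\Big]. \tag{1}
$$
They show that, with probability at least $1-\delta$,
$$
D_\alpha[q\|p]\le\frac{\Phi}{\delta}+\frac{\alpha T}{2\delta\sigma^2}\frac{\|y\|^2}{\sigma^2},
$$
and that $\|y\|^2/\sigma^2$ can be replaced by $1$ when $y$ comes from the prior.

Their proof follows the scheme of Burt et al. (2019, 2020) for the Kullback–Leibler (KL) divergence, which is the simplest earlier route we know. It passes from the divergence to the Nyström error, then to the spectrum of $K$, and finally to the operator eigenvalues $\lambda_m$. We shorten this route as follows.

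| Task | Earlier route | This paper |
|---|---|---|
| Arbitrary $y$ | Construct an upper bound on $\log p(y)$ and compare it with $\mathcal L_\alpha$ | One trace inequality, Eq. (5) |
| $y$ from the prior | A second lemma, using the Gaussian KL formula | The same inequality |
| Average over inducing points | Quote the spectral bound of Belabbas and Wolfe (2009) | Add a row and delete a column, Eqs. (8) and (9) |
| Pass from the spectrum of $K$ to $\lambda_m$ | Optimal low-rank approximation, or Shawe-Taylor et al. (2005) | Not needed |

Apart from the Mercer expansion, we use only textbook linear algebra, Gaussian convolution and the inequalities of Hölder, Jensen and Markov. The argument also replaces the linear factor $\alpha T/(2\sigma^2)$ by the smaller logarithmic factor $\Phi$.

Sec. 2 fixes the setting and Sec. 3 gives the closed form of $\mathcal L_\alpha$, which is derived in the appendix. Sec. 4 proves the convergence rate. Sec. 5 discusses earlier work and Sec. 6 concludes.

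## 2 Background

### 2.1 Notation

Fix $\alpha\in[0,1)$, $\beta=1-\alpha$, $\delta\in(0,1)$ and $1\le M\le N$. We write $|B|$ for a determinant and $\mathcal N(y;B)$ for the centered Gaussian density with covariance $B$.

The inputs $x_1,\dots,x_N\in\mathbb R^D$ are independent with law $p(x)$, and the kernel satisfies $k(x,x)\le v_0$. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of the integral operator of $k$ on $L^2(p)$. As in the earlier proofs, $k$ is understood to have its Mercer expansion: for all $x,x'$ in a set of probability one,
$$
k(x,x')=\sum_{m\ge1}\psi_m(x)\psi_m(x'),\qquad \int\psi_m^2\,dp=\lambda_m. \tag{2}
$$
Here $\psi_m$ is $\sqrt{\lambda_m}$ times the $m$-th normalized eigenfunction. Eq. (2) holds for every bounded measurable kernel with a separable reproducing kernel Hilbert space, and in particular for every bounded continuous kernel (Steinwart and Scovel, 2012).

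The model is $f\sim\mathcal N(0,K)$ with $K_{ij}=k(x_i,x_j)$, and $y\mid f\sim\mathcal N(f,\sigma^2I)$. A set $S$ of $M$ indices gives the inducing variables $U=f_S$ and the matrices
$$
Q=K_{\cdot S}K_{SS}^{-1}K_{S\cdot},\qquad R=K-Q,
$$
with a pseudoinverse if $K_{SS}$ is singular. These are the covariances of $\mathbb E[f\mid U]$ and $f-\mathbb E[f\mid U]$, so both are positive semidefinite.

The $M$-DPP is the law $\mu(S)\propto|K_{SS}|$ on sets of size $M$. Its definition presupposes $\operatorname{rank}K\ge M$. An $\epsilon$ $M$-DPP is a law $\nu$, depending on the inputs, within total variation distance $\epsilon$ of $\mu$. Thus $\sum_S|\nu(S)-\mu(S)|\le2\epsilon$.

### 2.2 Review of the Rényi Divergence

For densities $q$ and $p$ with respect to a common measure,
$$
D_\alpha[q\|p]=-\frac1\beta\log\int q^\alpha p^\beta,
$$
which is nonnegative by Hölder's inequality. We take $p$ to be the posterior of $(f,U)$ and $q$ to be of the form $p(f\mid U)q(U)$. The variational Rényi bound of Li and Turner (2016) is $\log p(y)-D_\alpha[q\|p]$, and $\mathcal L_\alpha$ is its maximum over $q(U)$. With $q$ the maximizer, we study
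$$
G(y)=D_\alpha[q\|p]=\log p(y)-\mathcal L_\alpha\ \ge0.
$$
Yue and Kontar write $D_\alpha[p\|q]$ in their Theorem 1 and $D_\alpha[q\|p]$ in their Theorem 2. In their proofs, both symbols stand for $G(y)$.

## 3 The Rényi Gaussian Process

Define
$$
\Sigma=\sigma^2I+K,\qquad A=I+\frac{\beta}{\sigma^2}R,\qquad \Xi=\sigma^2A+Q=\Sigma-\alpha R,
$$
and call
$$
\rho=\frac{\alpha}{2\beta}\log|A|\ \ge0
$$
the regularization term. In this notation $p(y)=\mathcal N(y;\Sigma)$, and the objective of Yue and Kontar reads as follows.

**Lemma 1.** $\mathcal L_\alpha=\log\mathcal N(y;\Xi)-\rho$.

*Proof.* Hölder's inequality identifies the best $q(U)$, and Gaussian convolution evaluates the bound there. The appendix gives the full calculation. ∎

## 4 Theoretical Properties

We first bound $G$ by the regularization term and then bound the mean Nyström error. The convergence rate follows from these two estimates.

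### 4.1 A Data-dependent Bound on the Divergence

**Lemma 2.** *Fix the inputs and $S$. Then*
$$
G(y)\le\Big(1+\frac{\|y\|^2}{\sigma^2}\Big)\rho\quad\text{for every }y,\qquad\quad
\mathbb E_{y\sim\mathcal N(0,\Sigma)}\,G(y)\le2\rho. \tag{3}
$$

*Proof.* Let $z=\Sigma^{-1/2}y$ and $W=\Sigma^{1/2}\Xi^{-1}\Sigma^{1/2}-I$. Since $\Xi\preceq\Sigma$, we have $W\succeq0$. By Lemma 1,
$$
G(y)=\rho+\tfrac12z^TWz-\tfrac12\log|I+W|\ \le\ \rho+\tfrac12z^TWz. \tag{4}
$$
Now use $\Xi\succeq\sigma^2A$, and then apply $1-1/a\le\log a$ to the eigenvalues of $A$:
$$
\operatorname{Tr}W=\alpha\operatorname{Tr}(\Xi^{-1}R)\le\frac{\alpha}{\sigma^2}\operatorname{Tr}(A^{-1}R)=\frac\alpha\beta\operatorname{Tr}(I-A^{-1})\le2\rho. \tag{5}
$$
For any $y$, we get $z^TWz\le\|z\|^2\operatorname{Tr}W\le2\rho\|y\|^2/\sigma^2$. If $y\sim\mathcal N(0,\Sigma)$, then $z$ is standard normal and $\mathbb E\,z^TWz=\operatorname{Tr}W\le2\rho$. ∎

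### 4.2 The Nyström Error

**Lemma 3.** *If $S$ is drawn from an $\epsilon$ $M$-DPP, then $\mathbb E\operatorname{Tr}R\le T$, where the expectation is over the inputs and $S$.*

*Proof.* Write $\Gamma(F)$ for the Gram determinant, or squared volume, of a finite family $F$ of vectors. Volume is base times height, so
$$
\Gamma(F,\xi)=\Gamma(F)\operatorname{dist}(\xi,\operatorname{span}F)^2\le\Gamma(F)\|\xi\|^2. \tag{6}
$$

Consider the feature matrix $(\psi_m(x_i))_{i\le N,\,m\ge1}$, with rows $r_i$ and columns $c_m$. By (2), almost surely $K_{ij}=\langle r_i,r_j\rangle$. Hence $|K_{SS}|=\Gamma(r_S)$ and $R_{ii}=\operatorname{dist}(r_i,\operatorname{span}r_S)^2$, where $r_S=(r_i)_{i\in S}$.

Let $e_j$ be the sum of the squares of all $j\times j$ minors of the feature matrix. Grouping the minors by their rows or by their columns, the Cauchy–Binet formula gives
$$
e_j=\sum_{\#S=j}\Gamma(r_S)=\sum_{\#J=j}\Gamma(c_J). \tag{7}
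$$
(Apply the formula to the first $L$ columns and let $L\to\infty$. The row Gram matrices converge, and the sums over columns have nonnegative terms.)

*Add a row.* Each set of $M+1$ rows arises in $M+1$ ways by adding a row to a set of $M$ rows. The equality in (6) therefore gives
$$
\mathbb E_{S\sim\mu}\operatorname{Tr}R=\frac1{e_M}\sum_{\#S=M}\ \sum_{i\notin S}\Gamma(r_S,r_i)=(M+1)\frac{e_{M+1}}{e_M}. \tag{8}
$$

*Delete a column.* In each set of $M+1$ columns, the last one has index greater than $M$. Deleting it by the inequality in (6) gives
$$
e_{M+1}=\sum_{\#J=M}\ \sum_{m>\max J}\Gamma(c_J,c_m)\le e_M\sum_{m>M}\|c_m\|^2. \tag{9}
$$

Thus $\mathbb E_{S\sim\mu}\operatorname{Tr}R\le(M+1)\sum_{m>M}\|c_m\|^2$. Since $0\le\operatorname{Tr}R\le Nv_0$, replacing $\mu$ by $\nu$ adds at most $2Nv_0\epsilon$. Finally, average over the inputs, using $\mathbb E\|c_m\|^2=N\lambda_m$. ∎

### 4.3 Rate of Convergence

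In both theorems, the inputs and kernel are as in Sec. 2.1, $S$ is drawn from an $\epsilon$ $M$-DPP, and $T$ and $\Phi$ are given by (1). The rightmost expressions are exactly the bounds in Theorems 1 and 2 of Yue and Kontar.

**Theorem 4.** *Let $y$ come from the prior model, so that $y\sim\mathcal N(0,\Sigma)$ given the inputs and $S$. With probability at least $1-\delta$,*
$$
D_\alpha[q\|p]\ \le\ \frac{2\Phi}{\delta}\ \le\ \frac\Phi\delta+\frac{\alpha T}{2\delta\sigma^2}.
$$

**Theorem 5.** *With probability at least $1-\delta$, simultaneously for all $y\in\mathbb R^N$,*
$$
D_\alpha[q\|p]\ \le\ \frac\Phi\delta\Big(1+\frac{\|y\|^2}{\sigma^2}\Big)\ \le\ \frac\Phi\delta+\frac{\alpha T}{2\delta\sigma^2}\frac{\|y\|^2}{\sigma^2}.
$$

*Proof of both theorems.* Choose $s$ uniformly among the $N$ eigenvalues of the random matrix $R$. Lemma 3 says that $\mathbb Es\le T/N$. By Jensen's inequality,
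$$
\mathbb E\rho=\frac{\alpha N}{2\beta}\,\mathbb E\log\Big(1+\frac{\beta s}{\sigma^2}\Big)\le\Phi.
$$
For Theorem 4, the second part of (3) gives $\mathbb EG\le2\Phi$, and we apply Markov's inequality to $G\ge0$.

For Theorem 5, Markov's inequality gives $\rho\le\Phi/\delta$ with probability at least $1-\delta$. This event does not involve $y$, and on it we apply the first part of (3).

The second inequality in each theorem follows from $\Phi\le\alpha T/(2\sigma^2)$, which is $\log(1+t)\le t$. ∎

### 4.4 Consequences

#### 4.4.1 The Size of the Mean Divergence

**Corollary 6.** *For fixed inputs and $S$, and $y$ from the prior model, $\rho\le\mathbb E_yG(y)\le2\rho$.*

*Proof.* The upper bound is in (3). For the lower bound, take expectations in the identity in (4) and use $\log|I+W|\le\operatorname{Tr}W$. ∎

The lower bound is due to Yue and Kontar, whose upper bound is $\rho+\alpha\operatorname{Tr}R/(2\sigma^2)$. For $0<\alpha<1$, that expression can exceed $\rho$ by an arbitrarily large factor. Corollary 6 shows that the regularization term always determines the mean divergence within a factor of two.

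#### 4.4.2 The KL Divergence

The bound of Titsias (2009) has the form in Lemma 1, with $\Xi=\sigma^2I+Q$ and $\rho=\operatorname{Tr}R/(2\sigma^2)$. Eq. (5) becomes $\operatorname{Tr}W=\operatorname{Tr}(\Xi^{-1}R)\le2\rho$, and Lemma 3 gives $\mathbb E\rho\le T/(2\sigma^2)$. The same proof therefore yields Theorems 4 and 5 at $\alpha=1$, with $\Phi=T/(2\sigma^2)$. These are the two inducing-point theorems of Burt et al. (2019).

## 5 Related Work

The proof draws on three lines of work. **First**, the theorems and the objective are due to Yue and Kontar (2019), and our appendix condenses their derivation of $\mathcal L_\alpha$. The same expression is the one-block case of structured power expectation propagation (Bui et al., 2017). The plan of averaging the Nyström error and applying Markov's inequality comes from Burt et al. (2019, 2020). So do the total variation correction, the averaging of the Mercer tail and the KL case of Corollary 6.

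**Second**, the KL gap has been estimated in several ways. Burt et al. use the upper bound of Titsias (2014), which Yue and Kontar extend to $\alpha<1$. Nieman et al. (2022) avoid that bound in a frequentist analysis by discarding the log-determinant ratio, as we do in (4). The matrix $W$ appears, at $\alpha=1$, in the proof of Theorem 3.2 of Xun (2026). The last step of (5) is the familiar comparison between effective dimension and information gain (see, e.g., Flynn, 2025). What we add is to keep $\Xi\succeq\sigma^2A$ in place of $\Xi\succeq\sigma^2I$, so that both theorems reduce to an estimate of the single quantity $\rho$.

**Third**, Lemma 3 builds on volume sampling. Identity (8) and the device of removing the largest index are due to Deshpande et al. (2006). Belabbas and Wolfe (2009) give the Nyström version, and Kressner et al. (2023) give a Hilbert space version. These proofs first express $e_j$ as a symmetric polynomial in the spectrum. In our setting that is the spectrum of the random matrix $K$, which must then be compared with $(\lambda_m)$. Belhadji et al. (2020) apply Cauchy–Binet to the Mercer expansion for continuous volume sampling, where integration makes the features orthogonal. Our observation is that (9) needs no orthogonality. It applies to the sampled features as they stand, so both the diagonalization of $K$ and the comparison of spectra disappear.

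## 6 Conclusion

The convergence rate of the Rényi $\mathcal{GP}$ follows from one trace inequality and one double count of minors. The argument covers every $\alpha\in[0,1)$, sharpens the original bounds and extends to the KL case. The Bayes risk bound of Yue and Kontar is a separate result and is not treated here.

## Appendix: The Variational Rényi Lower Bound

*Proof of Lemma 1.* We take densities and expectations with respect to the prior law of $(f,U)$, so singular covariances cause no difficulty. The posterior has density $\ell/p(y)$, where $\ell=\mathcal N(y-f;\sigma^2I)$. The variational law has a density $w(U)$ with $\mathbb Ew=1$. Put $\kappa(U)=\mathbb E[\ell^\beta\mid U]^{1/\beta}$. By Hölder's inequality,
$$
\log p(y)-D_\alpha[q\|p]=\frac1\beta\log\mathbb E[w^\alpha\kappa^\beta]\le\log\mathbb E\kappa,
$$
with equality for $w=\kappa/\mathbb E\kappa$. Hence $\mathcal L_\alpha=\log\mathbb E\kappa$.

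Write $f=g+h$, where $g=\mathbb E[f\mid U]\sim\mathcal N(0,Q)$ and $h\sim\mathcal N(0,R)$ is independent of $U$. Covariances add under convolution and $\sigma^2I+\beta R=\sigma^2A$. So for every $b\in\mathbb R^N$,
$$
\mathbb E\,\mathcal N\big(\sqrt\beta\,(b-h);\sigma^2I\big)=\mathcal N\big(\sqrt\beta\,b;\sigma^2A\big),
$$
that is,
$$
\mathbb E\exp\Big(-\frac{\beta\|b-h\|^2}{2\sigma^2}\Big)=|A|^{-1/2}\exp\Big(-\frac{\beta\,b^TA^{-1}b}{2\sigma^2}\Big).
$$
Set $b=y-g$, raise both sides to the power $1/\beta$ and multiply by $(2\pi\sigma^2)^{-N/2}$. This gives
$$
\kappa(U)=|A|^{\frac12-\frac1{2\beta}}\,\mathcal N(y-g;\sigma^2A)=e^{-\rho}\,\mathcal N(y-g;\sigma^2A).
$$
Averaging over $g$ adds $Q$ to the covariance. Therefore $\mathbb E\kappa=e^{-\rho}\mathcal N(y;\Xi)$. ∎
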